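# An Elementary Approach to the Asymptotic Optimality of Personalized Financial Incentives in Weight Loss Interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight loss programs that pay their participants must divide a fixed budget among people whose responses are unknown. Li, Gavin, Voils and Mintz proposed an adaptive algorithm for this task. Their main theorem states that its weekly payments converge in probability to optimal ones. We prove that statement in a few lines from the budget constraint alone, with convergence on every sample path and without their three assumptions. The proof also shows that the statement does not certify learning, so we examine the more demanding claim that the whole computed plan converges. Their excitation assumption cannot hold on the full parameter set, and after a natural repair this claim is false in general. We prove it directly under two further conditions and show that neither can be omitted.

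## 1. Introduction

Paying people to lose weight, or to record what they eat, can keep them engaged in a behavioral treatment for obesity. Funds are limited and people respond to money differently, so a program must learn whom to pay while it runs. Li et al. (2023) address this problem with the Design of Incentives Algorithm (DIA), which refits a behavioral model each week and reallocates the remaining budget. Their Theorem 1 states that the distance between the payments of DIA in week $T$ and the optimal payments tends to zero in probability.

Their proof compares a surrogate likelihood with the true one, derives consistency of a posterior and of its mode, and obtains semicontinuity from mixed integer programming theory. It ends by invoking a convergence theorem for random optimization problems. In this paper we prove the theorem without any of these steps. The payments of DIA and the payments of an optimal plan each sum to at most the budget, so the distances between them are summable.

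### 1.1. Setting: the statement to be proved

The printed theorem lets $T\to\infty$ although the trial lasts 24 weeks. It also measures the distance from one week's payments to a set of complete plans. It therefore needs interpretation, and we treat two readings.

The *weekly reading* follows the displayed conclusion. The program continues past week 24 with its total budget fixed, and the payments made in week $T$ are compared with week $T$ of the optimal plans. We prove this in full (Theorem 1).

The *plan reading* follows their Proposition 8. The 24-week planning problem is fixed, $T$ counts weeks of data, and complete plans are compared. Under the printed hypotheses this claim holds only vacuously (Proposition 1). Our nonvacuous version (Theorem 2) requires modified hypotheses.

### 1.2. Related literature

The analysis draws on two streams of work.

#### 1.2.1. Adaptive incentive design.

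The closest work is Li et al. (2023), whose argument adapts that of Mintz et al. (2017) and rests on Lachout et al. (2005). We know of no other proof of the theorem. A journal version has appeared (Li et al. 2025), but we have not examined its text. All numbering and comments here refer to the arXiv version.

#### 1.2.2. Consistency and stability.

Our treatment of the plan reading uses classical ideas. Comparing the objective at the estimate with the objective at the truth goes back to Wald (1949). Wu (1981) showed for nonlinear regression that consistency requires the accumulated difference between signals to diverge, which is the idea behind Proposition 1. The compactness argument for optimal solutions is standard in parametric optimization (Berge 1963, Bank et al. 1983). Absolute error is known to be unsuitable for estimating probabilities (see Ferrer and Ramos 2024), and one of our examples exploits this.

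### 1.3. Contributions

1. We prove the main theorem of Li et al. from the budget constraint, for every loss function and with an explicit bound.
2. We show that their excitation assumption cannot be met as stated. Under a repaired assumption and a known recording gain, we obtain consistency from a geometric series.
3. We prove convergence of complete plans, and give counterexamples when either added condition is removed.

Complete proofs are in the appendix. None invokes a result of Li et al.

## 2. Participant behavioral model

We recall the model in the explicit form that DIA uses. Theorem 1 depends on nothing in Sections 2 and 3.

### 2.1. In-week model

On day $d\in\{0,\dots,6\}$ of week $t$, a participant's intake and weight are

$$
f_{t,d}=f_{b,t}-\alpha_d a_{1,t}-\beta_d a_{2,t}\hat r_t+\xi_{t,d},\qquad
w_{t,d}=b\,w_{t,d-1}+c\,f_{t,d}+k. \tag{1}
$$

The weight recursion starts from $w_{0,0}$, and $w_{t,-1}$ means $w_{t-1,6}$. The states $a_{1,t}$ and $a_{2,t}$ are internal and external motivation, $f_{b,t}$ is preferred intake, and $\hat r_t$ is the expected reward. The constants are known, with $0<b<1$ and $c,\alpha_d,\beta_d>0$. Each disturbance $\xi_{t,d}$ is uniform on $[-A,A]$, where $A>0$, and is independent of the past.

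### 2.2. Between-week model

Let $r^w_t,r^c_t\ge0$ be the payments for weight loss and for calorie recording. They may depend on the history so far. The recording outcome $g_t$ is Bernoulli with conditional mean $p_t$. Put $\ell_t=\mathbf 1\{w_{t,0}>w_{t,6}\}$ and $m_t=\mathbf 1\{p_t\ge B\}$. Then

$$
\begin{aligned}
a_{1,t+1}&=a_{1,b}+\gamma_1(a_{1,t}-a_{1,b})+k_1\ell_t+r^c_tm_t,\\
a_{2,t+1}&=a_{2,b}+\gamma_2(a_{2,t}-a_{2,b})+k_2r^w_t\ell_t,\\
p_{t+1}&=p_b+\gamma_p(p_t-p_b)+k_pg_t,\\
f_{b,t+1}&=\gamma_ff_{b,t}+\tfrac{1-\gamma_f}{7}\textstyle\sum_{d=0}^6f_{t,d},\\
\hat r_{t+1}&=\hat r_t+\ell_t(r^w_t-\hat r_t)/(t+1).
\end{aligned}\tag{2}
$$

The baselines and the rates $\gamma_1,\gamma_2,\gamma_p,\gamma_f\in(0,1)$ are known. The last line follows the prose of Li et al., whose display reverses the weight inequality. Our proofs work with either version. To take limits, we run (1) and (2) for all $t\ge0$ without truncating the states.

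## 3. Estimation of unknown parameters

Write

$$x=(w_{0,0},a_{1,0},a_{2,0},p_0,B,f_{b,0},\hat r_0,k_1,k_2,k_p),$$

and let $x^*$ be its true value. It lies in a product of closed intervals $\mathcal W\times\Theta$, where the weight interval $\mathcal W$ has positive length.

Li et al. treat trajectories as determined by initial conditions. Accordingly, $w_{t,d}(x)$ and $p_t(x)$ denote the result of running (1) and (2) from $x$ with the realized disturbances, recording outcomes and payments.

On given days $d\in\mathcal D_t$ we observe $\tilde w_{t,d}=w_{t,d}(x^*)+\nu_{t,d}$. The errors are independent, with density $e^{-|z|/\sigma}/(2\sigma)$. Define

$$
\begin{aligned}
E_T(x)&=\sigma^{-1}\sum_{t\le T}\sum_{d\in\mathcal D_t}|\tilde w_{t,d}-w_{t,d}(x)|,\\
H_T(x)&=E_T(x)+\sum_{t\le T}|g_t-p_t(x)|,\\
\Lambda_T(x)&=E_T(x)-E_T(x^*)+\sum_{t\le T}\log\frac{\mathbb P(g_t\mid p_t(x^*))}{\mathbb P(g_t\mid p_t(x))}.
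\end{aligned}
$$

The estimate $\hat x_T$ is a measurable minimizer of the surrogate objective $H_T$. The function $\Lambda_T$ is the log-likelihood ratio of $x^*$ against $x$.

### 3.1. The excitation assumption

Li et al. make three assumptions.

**Assumption 1.** The prior on $\mathcal W\times\Theta$ is positive, and its logarithm has a mixed integer linear representation.

**Assumption 2.** For some $\epsilon>0$, all recording probabilities $p_t(x)$ lie in $[\epsilon,1-\epsilon]$.

**Assumption 3.** For every $\delta>0$, $\max_{\|x-x^*\|\ge\delta}\lim_T\Lambda_T(x)=-\infty$, where $x$ ranges over $\mathcal W\times\Theta$.

Evidence for the truth makes $\Lambda_T$ positive, so the intended limit is presumably $+\infty$. Correcting the sign is not enough.

**Proposition 1.** *Let $x_h$ be $x^*$ with its initial weight shifted by $h\neq0$. With probability at least $1-|h|/(cA(1-b^7))$,*

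$$\sup_T|\Lambda_T(x_h)|\le\frac{|h|}{\sigma(1-b)}.$$

*Hence Assumption 3 fails with either sign, whether the divergence is meant almost surely or in probability.*

A small error in the initial weight decays geometrically and is unlikely ever to change an indicator $\ell_t$. The data then carry only bounded evidence about it. A usable assumption must therefore restrict the candidates.

**Assumption 3′.** Estimation is over a compact set $X\subseteq\mathcal W\times\Theta$ containing $x^*$, and for every $\delta>0$,

$$\inf\{\Lambda_T(x):x\in X,\ \|x-x^*\|\ge\delta\}\xrightarrow{p}+\infty.$$

The divergence here is uniform in $x$, which is how Li et al. use their assumption when proving their Proposition 6. Section 5 gives instances in which Assumption 3′ holds.

### 3.2. Consistency proof

We call $k_p$ *known* if it is constant on $X$. Li et al. list $k_p$ in their state vector, but omit it from their definition of $\Theta$ and from the variables of their likelihood problem.

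**Proposition 2.** *If Assumptions 2 and 3′ hold and $k_p$ is known, then $\hat x_T\xrightarrow{p}x^*$.*

The recording probabilities of any two candidates approach each other geometrically. Thus $H_T(x)-H_T(x^*)$ stays within a constant of $\Lambda_T(x)$, and no posterior distribution is needed.

## 4. Financial incentive optimization

From now on, $x$ and $X$ refer to a finite cohort $U$, with one factor for each participant. Assumptions are imposed on each participant.

### 4.1. The algorithm

A *plan* is a sequence $r=(r_t)$, where $r_t=(r^w_{u,t},r^c_{u,t})_{u\in U}$ has entries in a closed interval $\mathcal R\subseteq[0,\infty)$ and

$$\sum_t\|r_t\|_1\le G. \tag{3}$$

Here $G<\infty$ is the total budget. In week $T$, DIA does the following.

1. It estimates each participant's parameters.
2. It minimizes the predicted loss over plans that agree with the payments already made.
3. It pays the week-$T$ component $r^{\mathrm{DIA}}_T$ of a minimizer.

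### 4.2. Asymptotic optimality

Let $R^*$ be the set of optimal plans under $x^*$. As the original statement presupposes, it is nonempty. Put $R^*_T=\{r_T:r\in R^*\}$.

We allow any continuation past week 24 that retains (3). The horizon defining $R^*$ may be finite or infinite, with finite plans extended by zeros. DIA may use any horizon and loss in each week. Distances are Euclidean.

**Theorem 1 (Theorem 1 of Li et al., without Assumptions 1–3).** *On every sample path, and for any minimizers that DIA selects,*

$$\sum_{T}\operatorname{dist}\big(r^{\mathrm{DIA}}_T,R^*_T\big)\le2G.$$

*In particular, $\operatorname{dist}(r^{\mathrm{DIA}}_T,R^*_T)\to0$ surely, and hence in probability.*

The proof bounds each distance by what DIA and one optimal plan spend that week, and then sums over weeks. The same bound holds for every policy that respects the budget. A guarantee that reflects learning must therefore compare something else, such as complete plans.

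### 4.3. Convergence of complete plans

Fix the horizon at week 24. Let $Z$ be the set of triples $z=(x,r,y)$ in which $x\in X$, $r$ is a plan, and $y$ lists the remaining variables of a solution of (1) and (2). As in a mixed integer formulation, the indicators are encoded by weak inequalities:

$$\ell_t,m_t\in\{0,1\},\qquad(2\ell_t-1)(w_{t,0}-w_{t,6})\ge0,\qquad(2m_t-1)(p_t-B)\ge0.$$

The planner may fix $\xi$ and $g$ at a scenario or optimize over their ranges. Closed interval bounds may be placed on any variable.

Let $J:Z\to\mathbb R$ be a lower semicontinuous loss. Examples are the sums over participants of $(w_{24,6}-0.95w_{0,0})^+$ and of $\mathbf 1\{w_{24,6}>0.95w_{0,0}\}$. Let $v(x)$ be the optimal value at $x$, with $v(x)=+\infty$ if the problem is infeasible. Let $R(x)$ be the set of optimal plans. Choose $r^{(T)}\in R(\hat x_T)$ measurably, taking an arbitrary plan if that set is empty.

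**Theorem 2.** *Suppose that Assumptions 2 and 3′ hold, that $v(x^*)<\infty$, and that*

*(i) $k_p$ is known;*

*(ii) $v$ is upper semicontinuous at $x^*$ relative to $X$.*

*Then $\operatorname{dist}(r^{(T)},R(x^*))\xrightarrow{p}0$.*

Because $Z$ is compact, optimal solutions at parameters tending to $x^*$ have a feasible limit point. Condition (ii) makes that point optimal, and Proposition 2 completes the argument.

## 5. Examples

### 5.1. The role of the two conditions

**Proposition 3.** *Theorem 2 becomes false if either (i) or (ii) is removed.*

In the example without (ii), the participant can just reach the target by using the entire budget. A slightly pessimistic estimate makes the target look unreachable, and paying nothing becomes optimal. The estimator there is consistent and the loss is lower semicontinuous, so these two properties alone do not make plans converge.

In the example without (i), absolute error favors the wrong candidate even though the likelihood identifies the right one. Both examples concern the plan reading on a restricted set $X$, so neither contradicts the printed theorem.

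### 5.2. Managerial insights

1. *Late payments are a poor test of a policy.* Under a fixed budget, any two policies eventually make nearly the same weekly payments.
2. *Borderline participants need care.* With a pass-or-fail loss, an arbitrarily small estimation error can remove the planner's reason to fund them.

## 6. Conclusion

The convergence of weekly payments asserted by Li et al. follows from the budget constraint and the triangle inequality. Convergence of complete plans also has a short proof, under a repaired excitation assumption and two conditions that cannot simply be dropped. We give no nonvacuous guarantee for renewable budgets, or for a benchmark that is reoptimized each week over a moving horizon.

## Appendix. Proofs of results in text

### A.1. Proof of Proposition 1

Let $\Delta_t=w_{t,0}(x^*)-w_{t,6}(x^*)$. Given the history before $\xi_{t,6}$ is drawn, $\Delta_t$ is uniform on an interval of length $2cA$. Hence

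$$\mathbb P\big(|\Delta_t|\le|h|b^{7t}\big)\le\frac{|h|b^{7t}}{cA}.$$

By a union bound, the event that $|\Delta_t|>|h|b^{7t}$ for all $t$ has at least the stated probability. We work on this event.

We claim that in each week the trajectories from $x_h$ and $x^*$ have the same states in (2), and that

$$w_{t,d}(x_h)-w_{t,d}(x^*)=hb^{7t+d}.$$

The states in (2) agree in week 0. Whenever they agree, so do that week's intakes, and by (1) the weight gap is multiplied by $b$ each day. The two weight losses in week $t$ then differ by $|h|b^{7t}(1-b^6)<|\Delta_t|$, so they have the same sign. Thus the indicators agree, and so do the states in week $t+1$. This proves the claim by induction.

The Bernoulli terms of $\Lambda_T(x_h)$ therefore vanish, and the triangle inequality gives

$$|\Lambda_T(x_h)|\le\sigma^{-1}\sum_{n\ge0}|h|b^n=\frac{|h|}{\sigma(1-b)}.$$

Since $\mathcal W$ has positive length, we can choose $h$ with $0<|h|<cA(1-b^7)$ and $x_h\in\mathcal W\times\Theta$. Then $\Lambda_T(x_h)$ stays bounded with positive probability, which contradicts Assumption 3 at $\delta=|h|$. ∎

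### A.2. Proof of Proposition 2

Since $k_p$ is known, subtracting the recursions for $p_t$ gives

$$|p_t(x)-p_t(x^*)|=\gamma_p^t\,|p_0-p_0^*|\le\gamma_p^t\qquad(x\in X).$$

On $[\epsilon,1-\epsilon]$, the maps $p\mapsto|g-p|$ and $p\mapsto\log\mathbb P(g\mid p)$ have Lipschitz constants $1$ and $1/\epsilon$. The terms $E_T$ cancel, so for all $T$ and $x\in X$,

$$|H_T(x)-H_T(x^*)-\Lambda_T(x)|\le C:=\frac{1+1/\epsilon}{1-\gamma_p}.$$

As $H_T(\hat x_T)\le H_T(x^*)$, we have $\Lambda_T(\hat x_T)\le C$. By Assumption 3′,

$$\mathbb P(\|\hat x_T-x^*\|\ge\delta)\le\mathbb P\Big(\inf_{x\in X,\ \|x-x^*\|\ge\delta}\Lambda_T(x)\le C\Big)\to0.\qquad∎$$

### A.3. Proof of Theorem 1

Fix a sample path and a plan $r^*\in R^*$. The plan that DIA selects in week $n$ satisfies (3) and contains all its payments through that week. Hence

$$\sum_{T\le n}\operatorname{dist}\big(r^{\mathrm{DIA}}_T,R^*_T\big)\le\sum_{T\le n}\|r^{\mathrm{DIA}}_T-r^*_T\|\le\sum_{T\le n}\|r^{\mathrm{DIA}}_T\|_1+\sum_{T\le n}\|r^*_T\|_1\le2G.$$

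Letting $n\to\infty$ gives the bound, and the terms of a convergent series tend to zero. ∎

### A.4. Proof of Theorem 2

The set $Z$ is closed, being defined by $x\in X$ together with polynomial equations and weak inequalities. It is bounded, since the states arise from bounded inputs in finitely many polynomial steps. Thus $Z$ is compact, and $R(x)\ne\emptyset$ whenever $v(x)<\infty$. By (ii), this includes all $x\in X$ near $x^*$.

Fix $\eta>0$. We claim that for all $x\in X$ sufficiently near $x^*$, every plan in $R(x)$ is at distance less than $\eta$ from $R(x^*)$. Otherwise there are optimal triples $z_n=(x_n,r^n,y_n)$ with $x_n\to x^*$ and $\operatorname{dist}(r^n,R(x^*))\ge\eta$. Pass to a subsequence converging to $z=(x^*,r,y)\in Z$. Lower semicontinuity of $J$ and condition (ii) give

$$J(z)\le\liminf_nJ(z_n)=\liminf_nv(x_n)\le v(x^*).$$

So $r\in R(x^*)$, which contradicts $\operatorname{dist}(r,R(x^*))\ge\eta$.

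Consequently, for some $\delta>0$,

$$\mathbb P\big(\operatorname{dist}(r^{(T)},R(x^*))\ge\eta\big)\le\mathbb P(\|\hat x_T-x^*\|\ge\delta).$$

The right side tends to zero by Proposition 2, applied to each of the finitely many participants. ∎

### A.5. Proof of Proposition 3

Take one participant who is weighed daily and receives no payments while the data are collected. Let $G=1$, $\mathcal R=[0,30]$ and $\epsilon=0.1$. Let the true parameters satisfy

$$k_1=k_2=k_p=0,\qquad a_{2,0}=a_{2,b}=0,\qquad p_0=p_b=0.6,\qquad B=0.5.$$

The planner uses the scenario $\xi=0$, $g=0$, with state bounds wide enough to be inactive.

Here $a_{2,t}=0$ and $m_t=1$ throughout, and $\ell_t$ has no effect on weight. A payment $r^c_t$ raises later values of $a_1$ and so lowers later intakes. By linearity, the planned final weight is

$$w^\circ-\sum_{t<24}\lambda_tr^c_t$$

for constants $w^\circ$ and $\lambda_t>0$. Use the loss

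$$J=\mathbf 1\{w_{24,6}>w^\circ-\max_t\lambda_t\}.$$

Then $v(x^*)=0$, and every plan in $R(x^*)$ spends the whole budget. In particular, $\operatorname{dist}(0,R(x^*))>0$. In each example we verify Assumption 3′ and show that $0\in R(\hat x_T)$ with probability bounded away from zero. Selecting the zero plan whenever it is optimal then violates the conclusion of Theorem 2.

*Without (ii).* Let $X=\{x(s):|s|\le1\}$, where $x(s)$ is $x^*$ with $f_{b,0}$ increased by $s$. Assumption 2 and condition (i) hold. By (1) and (2), every intake increases by $s$. The weight on day $n=7t+d\ge1$ therefore increases by $sh_n$, where

$$h_n=\frac{c(1-b^n)}{1-b}\in\Big[c,\frac{c}{1-b}\Big].$$

Hence

$$H_T(x(s))-H_T(x^*)=\Lambda_T(x(s))=\sigma^{-1}\sum_{n=1}^{7T+6}\big(|\nu_n-sh_n|-|\nu_n|\big).$$

The summands are independent and uniformly bounded. Their means are $\varphi(|s|h_n)$, where $\varphi(a)=a-\sigma+\sigma e^{-a/\sigma}$ is positive and increasing for $a>0$. Chebyshev's inequality gives $\Lambda_T(x(\pm\delta))\xrightarrow{p}\infty$ for $0<\delta\le1$. Since $\Lambda_T(x(s))$ is convex in $s$ and vanishes at $0$, the divergence is uniform over $|s|\ge\delta$. Thus Assumption 3′ holds.

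The derivative at $s=0$ is almost surely $-\sigma^{-1}\sum_nh_n\operatorname{sgn}\nu_n$. This variable is symmetric. Conditioning on all signs but one shows that it vanishes with probability at most $1/2$, so it is negative with probability at least $1/4$. In that event every minimizer has $s>0$. For such $s$, no plan reaches the target, so the zero plan is optimal.

*Without (i).* Let $X=\{x^*,x'\}$, where $x'$ differs from $x^*$ only in having $B=0.8$ and $k_p=\kappa:=0.1(1-\gamma_p)$. Condition (ii) holds because $X$ is finite. No payments are made during data collection, so $E_T(x')=E_T(x^*)$.

The outcomes $g_t$ are independent Bernoulli variables with mean $0.6$. Put $q_t=p_t(x')-0.6$. Then $q_0=0$, and $\kappa g_{t-1}\le q_t\le0.1$ for $t\ge1$. In particular, Assumption 2 holds.

The week-$t$ term of $H_T(x')-H_T(x^*)$ is $(1-2g_t)q_t$. Its conditional mean given the past is

$$-0.2\,q_t\le-0.2\,\kappa g_{t-1}.$$

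The conditional mean of the week-$t$ term of $\Lambda_T(x')$ is the Kullback–Leibler divergence between Bernoulli laws with means $0.6$ and $0.6+q_t$. By Pinsker's inequality, it is at least

$$2q_t^2\ge2\kappa^2g_{t-1}.$$

All terms are bounded, so each sum differs from the sum of its conditional means by a martingale of variance $O(T)$. Since $T^{-1}\sum_{t<T}g_t\to0.6$, we obtain

$$\Lambda_T(x')\xrightarrow{p}+\infty,\qquad H_T(x')-H_T(x^*)\xrightarrow{p}-\infty.$$

Thus Assumption 3′ holds, yet $\hat x_T=x'$ with probability tending to one. Under $x'$ we have $p_t\le0.7<B$, so payments have no effect on weight and the zero plan is optimal. ∎
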